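# Inference on Value Functionals under Optimal Treatment Assignment: The Role of the Two Highest Interaction Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

The share of a population whose conditional average treatment effect (CATE) is nonnegative is an irregular parameter. With $d$ covariates and smoothness $s$, its minimax rate is $n^{-s/(2s+1)}$. We show that, for typical decision boundaries, the irregularity comes entirely from interactions of order $d$ and $d-1$. If the CATE has no such interactions, the share and other value functionals are $\sqrt n$-estimable whenever the boundary has nonzero Gaussian curvature. They are also $\sqrt n$-estimable at almost every affine treatment cost, with no curvature condition. If only order $d$ is excluded, no closed boundary permits an error of smaller order than $\sqrt{\log n/n}$ for the share. Curved boundaries attain this rate, and for convex ones we find the exact efficiency constant. For analytic additive CATEs we determine the rate at every regular boundary. A single estimator attains all these bounds without knowing the geometry. Its confidence interval is uniformly valid and shrinks at the local minimax rate. The baseline outcome may contain interactions of every order, and the propensity score is unknown.

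## 1 Introduction

This paper asks which part of treatment effect heterogeneity makes the optimally treated share hard to estimate.

We observe a random sample of outcomes $Y_i$, binary treatments $D_i$ and covariates $X_i\in\mathbb R^d$. Under unconfoundedness and overlap, the CATE is
$$h_0(x)=\mathbb E[Y\mid X=x,D=1]-\mathbb E[Y\mid X=x,D=0].$$
For a target density $f$ and a user-chosen function $v_0$, Chen, Chen and Gao (2025, henceforth CCG) study the value functional
$$V(h_0)=\int 1\{h_0(x)\ge0\}\,w(x)\,dx,\qquad w:=v_0f.$$
The treated share is the case $v_0\equiv1$. CCG show that the derivative of $V$ is an integral over the decision boundary $\{h_0=0\}$. It has no Riesz representer, and the resulting rate is the one-dimensional nonparametric rate $n^{-s/(2s+1)}$.

Applied researchers seldom fit a fully interacted CATE. Say that $h_0$ has *interaction order $k$* if it is a sum of functions of at most $k$ covariates each. Does such a restriction help in estimating $V$? At first sight it should not. The rate of CCG is already free of $d$, and even an additive CATE can be estimated no faster than $n^{-s/(2s+1)}$.

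We find that a very weak restriction is enough to remove the irregularity. For a closed boundary with nonzero Gaussian curvature and a positive weight, the optimal rates are as follows.

| Interaction order | Rate for the CATE | Rate for $V(h_0)$ |
|---|---|---|
| $k=d$ (known) | $n^{-s/(2s+d)}$ | $n^{-s/(2s+1)}$ |
| $k=d-1$ | $n^{-s/(2s+d-1)}$ | $\sqrt{\log n/n}$ |
| $k\le d-2$ | $n^{-s/(2s+k)}$ | $n^{-1/2}$ |

With ten covariates, for example, the CATE may contain arbitrary smooth eight-way interactions and the treated share is still $\sqrt n$-estimable.

The results have a statistical part and a geometric part. The statistical part identifies the local minimax rate at each CATE with a regular boundary. It gives one estimator and one uniformly valid confidence interval that attain this rate everywhere.

The geometric part computes the rate. The $\sqrt n$ rate holds exactly when the $k$-dimensional marginals of a measure on the boundary have square-integrable densities. This is generic for $k\le d-2$. For $k=d-1$ and a positive weight, it fails at every closed boundary. For analytic additive CATEs, a single index of contact between the boundary and the coordinate hyperplanes determines the rate, which ranges from that of CCG to $n^{-1/2}$.

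### Closely Related Literature

The closest work is CCG and its companion Chen and Gao (2026), who prove that $n^{-s/(2s+1)}$ is minimax without interaction restrictions. CCG use generalized additive first stages in simulations of the welfare functional, but do not study what such restrictions imply for $V$. Munch and Gerds (2026) show that the share is not pathwise differentiable in the nonparametric model. Chernozhukov, Fernández-Val and Luo (2018) transfer a first-stage limit law to sorted effects, which gives the $\sqrt n$ rate for parametric first stages. In our model the CATE itself is not $\sqrt n$-estimable.

Interaction models go back at least to Andrews and Whang (1990) and Stone (1994), and Patinier, Bénard and Törnqvist (2026) apply the corresponding decomposition to the CATE. These papers target the function or its components. To our knowledge, the thresholds at $d-1$ and $d-2$, the efficiency constant, and inference that adapts to the boundary's geometry are new.

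Similar phenomena are known in other problems. Frees (1994) and Giné and Mason (2007) estimate densities of functions of independent variables at the $\sqrt n$ rate under an integrability condition. Schick and Wefelmeyer (2009a,b) show that such estimators slow down logarithmically for sums of two squares and polynomially for higher powers. Their results are the nearest analogues of our additive examples. An inverse square-root singularity also produces the rate $\sqrt{\log n/n}$ in Wicksell's problem (Groeneboom and Jongbloed, 1995; Golubev and Levit, 1998).

We borrow several tools. Mean-square continuity as a criterion for the $\sqrt n$ rate is standard (Newey, 1997). Minimax linear weights and bias-aware intervals come from Donoho (1994) and Armstrong and Kolesár (2018), and Hirshberg and Wager (2021) use such weights to correct a pilot. Our averaging over costs follows Kaufman's (1968) proof of the projection theorem. For smooth closed surfaces, the integrability that we derive from curvature also follows from classical Fourier decay (Littman, 1963). We give a direct proof that needs only two derivatives and allows edges.

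Section 2 sets up the model. Section 3 treats estimation and inference, Section 4 computes the rates, and Section 5 gives examples. All proofs are in Appendix A.

## 2 Model Setup and Functional Derivatives

### 2.1 The Model and the Parameter of Interest

Let $\mathcal X=[0,1]^d$ with $d\ge2$, and let $1\le k\le d$. Write $\Lambda^s$ for the Hölder space on $\mathcal X$ and $\|\cdot\|_2$ for the Lebesgue $L^2$ norm. Let $\mathcal A_k$ be the space of sums of $\Lambda^s$ functions of at most $k$ coordinates. Fix $c\in(0,1/2)$ and $R>0$.

**Assumption 1 (Model).** The sample is i.i.d., with $Y=m_0(X)+Dh_0(X)+\epsilon$ and $\mathbb E[\epsilon\mid X,D]=0$.

(a) *Design:* The density $f_0$ of $X$ on $\mathcal X$ and the propensity score $p_0$ satisfy $c\le f_0\le1/c$ and $c\le p_0\le1-c$.

(b) *Errors:* $\mathbb E[e^{t\epsilon}\mid X,D]\le e^{t^2/(2c)}$ for all $t$. The conditional variance $\sigma^2(x,a)$ is at least $c$ and has a given modulus of continuity in $x$.

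(c) *Regression functions:* $h_0\in\mathcal A_k$, $\|h_0\|_{\Lambda^s}<R$ and $\|m_0\|_{\Lambda^s}<R$, where $s>\max\{2,\ d/2,\ 1+k/2\}$.

For $k\le d-2$ the smoothness condition is $s>\max\{2,d/2\}$. The $n^{-1/4}$ first-stage rate that CCG use for welfare also requires $s>d/2$.

**Assumption 2 (Functional).**

(a) *Weight:* $w$ is continuously differentiable on a box $\mathcal T=\prod_i[\underline x_i,\bar x_i]\subseteq\mathcal X$ and is zero outside it.

(b) *Regular level set:* With $\ell_i(x)=(x_i-\underline x_i)(\bar x_i-x_i)$,
$$|h_0(x)|+\sum_i\ell_i(x)\,(\partial_ih_0(x))^2>2c\qquad\text{for all }x\in\mathcal T.$$

Part (b) holds for some $c>0$ exactly when the gradient does not vanish on the decision boundary and the boundary meets the faces of $\mathcal T$ transversally, if at all.

Let $\mathcal P$ be the set of laws satisfying both assumptions for fixed $c,R,s,k,w$ and modulus of continuity. The researcher knows $s$, $R$ and $k$, but not $f_0$, $p_0$ or $\sigma^2$.

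### 2.2 The Functional Derivative and Its Modulus

Let $\mathcal M_h=\{x\in\mathcal T:h(x)=0\}$. As in CCG, the derivative of $V$ at $h$ is
$$L_h(g)=\int_{\mathcal M_h}\frac{g\,w}{\|\nabla h\|}\,d\mathcal H^{d-1},$$
where $\mathcal H^j$ is $j$-dimensional Hausdorff measure. Write $\mathcal M=\mathcal M_{h_0}$ and $L=L_{h_0}$. Define the *boundary measure* $\tau$ by $L(g)=\int g\,d\tau$.

We identify a pair $\nu=(m,g)$ with the function $\nu(x,a)=m(x)+a\,g(x)$, and set
$$\mathcal B=\{(m,g)\in\Lambda^s\times\mathcal A_k:\ \|m\|_{\Lambda^s}\le 2R,\ \|g\|_{\Lambda^s}\le2R\},\qquad \|\nu\|_P^2=\mathbb E\frac{\nu(X,D)^2}{\sigma^2(X,D)}.$$
Let $\omega_a(x)=f_0(x)\mathbb P(D=a\mid X=x)/\sigma^2(x,a)$. Completing the square gives
$$\|\nu\|_P^2=\int q\,g^2+\int(\omega_0+\omega_1)(m+\vartheta g)^2,\qquad q:=\frac{\omega_0\omega_1}{\omega_0+\omega_1},\quad\vartheta:=\frac{\omega_1}{\omega_0+\omega_1}.\tag{1}$$
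The central quantity of the paper is
$$r_n=r_n(P):=\sup_{\nu=(m,g)\in\mathcal B}\frac{L(g)}{\sqrt{1+n\|\nu\|_P^2}}.\tag{2}$$
The sequence $nr_n^2$ is nondecreasing. We denote its limit by $\sigma_V^2\in[0,\infty]$. The limit is positive unless $L$ vanishes on $\mathcal A_k$.

### 2.3 Key Difference between Interaction Orders

This subsection is informal. When $k=d$, consider a bump of height $b^s$ and width $b$ that follows the boundary. It changes $V$ by about $b^s$, and it is undetectable when $nb^{2s+1}\asymp1$. This gives the rate of CCG.

A function of fewer coordinates generally cannot follow the boundary. If $g$ depends only on $x_S$, then $L(g)$ depends only on the marginal of $\tau$ on $x_S$, and marginals are smoother than $\tau$. For the uniform measure on the unit sphere, a $k$-dimensional marginal with $k<d$ has density proportional to
$$(1-\|u\|^2)^{(d-k-2)/2},\qquad\|u\|<1.$$
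This density is bounded for $k\le d-2$. For $k=d-1$, the integral of its square diverges logarithmically.

## 3 Estimation and Inference of the Value Functional

### 3.1 Value Functional Under Known Density $f$

The estimator uses the following weights twice. Take a linear functional $F(g)$ that is continuous in the sup norm, a subsample $I$, and positive numbers $\varsigma_i$. Put $N(\nu)=\sum_{i\in I}\nu(X_i,D_i)^2/\varsigma_i^2$. Let $\nu^*$ maximize $F(g)/\sqrt{1+N(\nu)}$ over $\mathcal B$. Write $\hat r$ for the maximum and $N^*=N(\nu^*)$, and set
$$\gamma_i=\frac{\hat r\,\nu^*(X_i,D_i)}{\varsigma_i^2\sqrt{1+N^*}},\qquad\widehat{\rm se}=\hat r\sqrt{\frac{N^*}{1+N^*}},\qquad\widehat{\rm bias}=\frac{\hat r}{\sqrt{1+N^*}}.\tag{3}$$
The set $\mathcal B$ is compact in the sup norm, so optimizers exist. We choose them measurably.

*Step 1.* Use the first $n_1=\lceil n/\log n\rceil$ observations. For each $x\in\{0,1/n,\dots,1\}^d$, compute (3) with $F(g)=g(x)$ and $\varsigma_i=1$, and let $\check h(x)=\sum_i\gamma_iY_i$. Let $\tilde h$ minimize the maximal distance to $\check h$ on this grid over $\{h\in\mathcal A_k:\|h\|_{\Lambda^s}\le R\}$.

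Also divide $\mathcal X$ into $\lceil\log n\rceil^d$ equal cubes. Let $\tilde\sigma^2$ be the sample variance of $Y$ within each cube and treatment arm, replaced by 1 if it is undefined or zero.

*Step 2.* On the remaining observations, compute (3) with $F=L_{\tilde h}$ and $\varsigma_i=\tilde\sigma(X_i,D_i)$. Take $F=0$ if $L_{\tilde h}$ is undefined. Report
$$\hat V=V(\tilde h)+\sum_{i>n_1}\gamma_i\big(Y_i-D_i\tilde h(X_i)\big),$$
$$\mathrm{CI}=\hat V\pm\Big(z_{1-\alpha/2}\,\widehat{\rm se}+\widehat{\rm bias}+\frac{\hat r+n^{-1/2}}{\log n}\Big).$$

Let $\delta_n=n^{-s/(2s+k)}$. For $P\in\mathcal P$, let $\mathcal U_n(P)$ consist of the laws $Q\in\mathcal P$ that have the same $f_0,p_0,\sigma^2$ and whose CATE satisfies $\|h_Q-h_0\|_\infty\le\delta_n\log n$. Define the local minimax error probability
$$\mathcal R(t)=\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{Q\in\mathcal U_n(P)}Q\big(|T_n-V(h_Q)|>t\,r_n(P)\big),$$
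where the infimum is over all estimators. Let $\Phi$ be the standard normal distribution function.

**Theorem 1 (Adaptation to the boundary).**

(a) *Uniformly over $\mathcal P$, both $\hat V-V(h_0)$ and the length of $\mathrm{CI}$ are $O_p(r_n)+o_p(n^{-1/2})$. Moreover,*
$$\liminf_n\ \inf_{P\in\mathcal P}P\big(V(h_0)\in\mathrm{CI}\big)\ge1-\alpha.$$

(b) *Fix $P\in\mathcal P$ with $\sigma_V>0$. Then $n^{-1/2}\lesssim r_n\lesssim n^{-s/(2s+1)}$, and $r_n(Q)/r_n(P)\to1$ uniformly on $\mathcal U_n(P)$. There is $t>0$ with $\mathcal R(t)\ge1/2$. Hence $r_n$ is the local minimax rate at $P$.*

(c) *If also $r_{2n}^2/r_n^2\to1/2$, then, uniformly over $Q\in\mathcal U_n(P)$,*
$$\frac{\hat V-V(h_Q)}{r_n}\xrightarrow{d}\mathcal N(0,1),\qquad\frac{\widehat{\rm se}}{r_n}\xrightarrow{p}1,\qquad\frac{\widehat{\rm bias}}{r_n}\xrightarrow{p}0.$$
*In addition, $\mathcal R(t)=2\Phi(-t)$ for every $t>0$, so $\hat V$ is efficient.*

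### 3.2 Value Functional Under Unknown Density $f=f_0$

Now let $w=v_0f_0$, where $v_0$ is known, bounded and zero outside $\mathcal T$. Let $\tilde f$ be a density estimator computed from the first $n_1$ observations. In Step 2, use $v_0\tilde f$ in place of $w$ in $L_{\tilde h}$. Replace $V(\tilde h)$ by the average of $1\{\tilde h(X_i)\ge0\}v_0(X_i)$ over $i>n_1$. Call the result $\hat V_0$.

**Theorem 2.** *Fix $P$ satisfying Assumptions 1 and 2, and suppose that*
$$\sup_{\mathcal T}|\tilde f-f_0|=o_p\big(n^{-k/(4s+2k)}/\log n\big).$$
*If $0<\sigma_V<\infty$, then*
$$\sqrt n\big(\hat V_0-V(h_0)\big)\xrightarrow{d}\mathcal N\Big(0,\ \sigma_V^2+\mathrm{Var}\big(1\{h_0(X)\ge0\}v_0(X)\big)\Big).$$
*If $\sigma_V=\infty$, then $(\hat V_0-V(h_0))/r_n=O_p(1)$, with a standard normal limit when $r_{2n}^2/r_n^2\to1/2$.*

In Theorem 4 of CCG, the sampling error of the covariates is negligible. Once $V$ is regular, it enters the variance.

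## 4 Convergence Rates by Interaction Order

Throughout this section $P\in\mathcal P$ is fixed. Call $x\in\mathcal M$ *curved* if the quadratic form $\nabla^2h_0(x)$ is nondegenerate on $\nabla h_0(x)^\perp$. This means that the Gaussian curvature of the boundary at $x$ is nonzero.

### 4.1 The $\sqrt n$ Rate

**Theorem 3.**

(a) *We have*
$$\sigma_V^2=\sup_{g\in\mathcal A_k\setminus\{0\}}\frac{L(g)^2}{\int q\,g^2}.$$
*This is finite if and only if every $k$-dimensional coordinate marginal of $\tau$ has a square-integrable density. If $0<\sigma_V<\infty$, then $\sqrt n(\hat V-V(h_0))\xrightarrow{d}\mathcal N(0,\sigma_V^2)$ and $\hat V$ is efficient.*

(b) *If more than $k$ partial derivatives of $h_0$ are nonzero at each point of $\mathcal M$, then $\sigma_V<\infty$. When $k\le d-2$, it suffices that each point has this property or is curved.*

(c) *Let $k\le d-2$ and let $h\in\mathcal A_k$ be arbitrary. For Lebesgue almost every $(\beta_0,\beta)\in\mathbb R^{1+d}$, the net-of-cost CATE $h_0(x)=h(x)-\beta_0-\beta'x$ satisfies Assumptions 1(c) and 2(b) for some $R$ and $c$, and has $\sigma_V<\infty$.*

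### 4.2 The Critical Order $k=d-1$

Let $\Sigma_j=\{x\in\mathcal M:\partial_jh_0(x)=0\}$. This is the silhouette of the boundary viewed along the $j$th axis. If every $\Sigma_j$ is empty, Theorem 3(b) gives the $\sqrt n$ rate. A closed boundary, however, always has a silhouette.

**Theorem 4.** *Let $k=d-1$.*

(a) *Suppose that $w\ge0$ and that $\mathcal M$ has a connected component in the interior of $\mathcal T$ on which $w>0$. Then $r_n^2\gtrsim\log n/n$.*

(b) *If every point of $\bigcup_j\Sigma_j$ is curved, then $r_n^2\lesssim\log n/n$. If also $w\ge0$, and some $\Sigma_j$ contains an interior point of $\mathcal T$ with $w>0$, then $r_n^2\asymp\log n/n$.*

(c) *Suppose that $\mathcal M$ is the boundary of a convex body in the interior of $\mathcal T$, that every point of $\mathcal M$ is curved, and that $f_0$ and $p_0$ are continuous. Let $\Gamma_j\subset\mathbb R^{d-1}$ be the boundary of the body's projection along the $j$th axis, and let $q_j=\int q\,dx_j$. Then*
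$$\frac{n\,r_n^2}{\log n}\longrightarrow\sigma_*^2:=\frac{2}{2s+1}\sum_{j=1}^d\int_{\Gamma_j}\frac{w^2}{q_j\,|\partial_j^2h_0|\,\|\nabla h_0\|}\,d\mathcal H^{d-2}.\tag{4}$$
*The integrand at $u\in\Gamma_j$ is evaluated at the unique point of $\mathcal M$ above $u$. If $\sigma_*>0$, then*
$$\sqrt{n/\log n}\,\big(\hat V-V(h_0)\big)\xrightarrow{d}\mathcal N(0,\sigma_*^2),$$
*and $\hat V$ is efficient.*

The derivative of $V$ is an integral over a set of codimension one, but the variance (4) is an integral over silhouettes of codimension two. Smoothness affects the constant and not the rate.

### 4.3 Additive Treatment Effects

For additive CATEs we can also treat boundaries that are not curved. Let $h_0(x)=\sum_jh_j(x_j)$, with each $h_j$ real-analytic on a neighborhood of $[0,1]$. Let $o_j(t)\ge1$ be the order of the first nonzero derivative of $h_j$ at $t$, with $o_j=\infty$ if $h_j$ is constant. Define
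$$\kappa=\min_{x\in\mathcal M}\ \sum_{j=1}^d\frac1{o_j(x_j)}-1\ \ge0.$$

**Theorem 5.** *Let $k=1$, let $h_0$ be as above, and suppose that $w>0$ on $\mathcal T$ and $\mathcal M\ne\emptyset$. Then*
$$r_n\asymp\begin{cases}n^{-(s+\kappa)/(2s+1)},&\kappa<1/2,\\ \sqrt{\log n/n},&\kappa=1/2,\\ n^{-1/2},&\kappa>1/2.\end{cases}$$

### 4.4 The Sieve Plug-in Estimator

With somewhat more smoothness, the two fast rates are also attained by deleting the high-order treatment interactions from the B-spline regression of CCG. Let $\mathcal G_J$ be the tensor-product splines of degree $\lceil s\rceil$ with $J$ equal intervals per axis. Let $(\hat m,\hat h)$ be the least squares fit of $Y$ on $m(X)+Dg(X)$ over $m\in\mathcal G_J$ and $g\in\mathcal G_J\cap\mathcal A_k$.

**Theorem 6.** *Let $s>k+1$, and choose $J$ so that*
$$\sqrt nJ^{-s}\to0,\qquad J^d\log n/n\to0,\qquad J^{k+1}\log n/\sqrt n\to0.$$
*If $\sigma_V<\infty$, then $V(\hat h)-V(h_0)=O_p(n^{-1/2})$. If $k=d-1$ and every point of $\bigcup_j\Sigma_j$ is curved, then $V(\hat h)-V(h_0)=O_p(\sqrt{\log n/n})$.*

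## 5 Examples

CCG illustrate their theory by estimating the area of the unit disk. We consider additive versions of that design. Take $k=1$, $X$ uniform on $[-2,2]^d$, $p_0=1/2$, $\sigma^2=1$, and $w=1$ on $[-1.5,1.5]^d$. Our formulas are unchanged by rescaling the cube.

*The disk.* Let $h_0=1-x_1^2-x_2^2$, so that $V=\pi$. There are four silhouette points. At each, $q_j=1/16$ and $|\partial_j^2h_0|=\|\nabla h_0\|=2$. Hence $\sigma_*^2=32/(2s+1)$.

*The ball.* Let $h_0=1-x_1^2-x_2^2-x_3^2$. By Archimedes' theorem, each marginal of $\tau$ has constant density $\pi$ on $[-1,1]$. Also $q=1/256$. Splitting $g$ into a constant and three centered components gives
$$\sigma_V^2=256\Big(\frac{\pi^2}{16}+\frac{3\pi^2}{16}\Big)=64\pi^2.$$
The volume of the ball is therefore $\sqrt n$-estimable, although the area of the disk is not.

*A flatter boundary.* For $h_0=1-\sum_jx_j^4$ we have $\kappa=(d-1)/4$. The rate is $n^{-(s+1/4)/(2s+1)}$ for $d=2$, $\sqrt{\log n/n}$ for $d=3$, and $n^{-1/2}$ for $d\ge4$.

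*No gain.* For $h_0=1/2-x_2$ we have $\kappa=0$, and the rate is $n^{-s/(2s+1)}$. Interaction restrictions thus leave the worst-case rate unchanged. The gains are local to the true CATE, which is why Theorem 1 is stated locally. They also rely on the restriction being correct.

## Appendix A: Main Proofs

The letters $C$ and $c'$ denote positive constants that may change between lines. Through the proof of Theorem 1(a) they depend only on $\mathcal P$. Afterwards they may depend on $P$. Write
$$\|g\|_{C^1}=\|g\|_\infty+\|\nabla g\|_\infty,\qquad\langle\nu\rangle_n=(1+n\|\nu\|_P^2)^{1/2}.$$

### A.1 Preliminaries

Let $E_i$ integrate out $x_i$. In the expansion of $\prod_i\{E_i+(\mathrm{Id}-E_i)\}$, every term with more than $k$ factors $\mathrm{Id}-E_i$ annihilates $\mathcal A_k$. Grouping the other terms gives, for $g\in\mathcal A_k$,
$$g=\sum_{|S|=k}g_S(x_S),\qquad\text{with each }g\mapsto g_S\text{ linear and bounded in }L^2,\ L^\infty\text{ and }\Lambda^s.\tag{5}$$

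Let $g$ be a function of $j$ variables and let $0<b\le1$. Compare $g$ with its Taylor polynomial on a cube of side $b$, and use equivalence of norms on polynomials. This gives
$$\begin{aligned}\|g\|_\infty&\le C\big(b^{-j/2}\|g\|_2+b^s\|g\|_{\Lambda^s}\big),\\ b\|\nabla g\|_\infty&\le C\big(\|g\|_\infty+b^s\|g\|_{\Lambda^s}\big).\end{aligned}\tag{6}$$
We have $\|m\|_2+\|g\|_2\asymp\|\nu\|_P$. Apply (6) with $b=n^{-1/(2s+j)}$ to each $g_S$ and to $m$. For all $\nu\in\mathcal B$ we obtain
$$\|g\|_\infty\le C\delta_n\langle\nu\rangle_n,\qquad\|g\|_{C^1}\le C\delta_n^{1-1/s}\langle\nu\rangle_n,\qquad\|\nu\|_\infty\le Cn^{-\frac s{2s+d}}\langle\nu\rangle_n.\tag{7}$$

**Lemma 1.** *Let $h=h_0+e$ with $\|e\|_{C^1}$ sufficiently small. Then $\mathrm{Leb}\{x\in\mathcal T:|h|\le\varepsilon\}\le C\varepsilon$ and $\int_{\mathcal M_h}\|\nabla h\|^{-1}d\mathcal H^{d-1}\le C$. Moreover, for $g\in C^1$,*
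$$|L_h(g)-L(g)|\le C\big(\|e\|_\infty\|g\|_{C^1}+\|e\|_{C^1}\|g\|_\infty\big),$$
$$|V(h)-V(h_0)-L(e)|\le C\|e\|_\infty\|e\|_{C^1}.$$

*Proof.* Let $\xi=(\ell_i\partial_ih_0)_{i\le d}$. Let $\chi$ be smooth, equal to 1 on $[-c/2,c/2]$ and supported in $(-c,c)$. By Assumption 2(b), the field $\zeta=\chi(h_0)\,\xi/(\xi\cdot\nabla h_0)$ is bounded in $C^1$. It is tangent to the faces of $\mathcal T$. On $\{|h|\le c/4\}$ we have
$$\zeta\cdot\nabla h=1+\zeta\cdot\nabla e\in[1/2,3/2].$$
Thus $\mathcal M_h$ is a $C^1$ hypersurface transversal to the faces, and $\mathcal H^{d-1}(\mathcal M_h\cap\partial\mathcal T)=0$.

Let $G$ be a smooth distribution function whose density is supported in $[-2,2]$ and positive on $[-1,1]$. Put $G_\varepsilon=G(\cdot/\varepsilon)$ with $\varepsilon\le c/8$. For $\phi\in C^1$, the divergence theorem gives
$$\int_{\mathcal T}G_\varepsilon'(h)\,(1+\zeta\cdot\nabla e)\,\phi=-\int_{\mathcal T}G_\varepsilon(h)\,\mathrm{div}(\phi\zeta).$$
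Taking $\phi=1$ shows that $\int_{\mathcal T}G'_\varepsilon(h)\le C$, which gives the volume bound. Using $h$ as a local coordinate, for continuous $\psi$ we have
$$\int_{\mathcal T}G_\varepsilon'(h)\psi\to\int_{\mathcal M_h}\psi\,\|\nabla h\|^{-1}d\mathcal H^{d-1}\qquad(\varepsilon\to0).$$
This gives the surface bound and the identity
$$L_h\big((1+\zeta\cdot\nabla e)g\big)=-\int_{\mathcal T\cap\{h\ge0\}}\mathrm{div}(gw\zeta).$$
Subtract the same identity for $e=0$. The two regions differ only within $\{|h_0|\le\|e\|_\infty\}$, so the bound on $L_h-L$ follows.

Finally, $\int\{G_\varepsilon(h)-G_\varepsilon(h_0)\}w=\int_0^1\!\int G'_\varepsilon(h_0+te)\,ew\,dx\,dt$. Dominated convergence gives $V(h)-V(h_0)=\int_0^1L_{h_0+te}(e)\,dt$, and the last bound follows. ∎

**Lemma 2.** *The weights (3) satisfy $\sum_i\gamma_i^2\varsigma_i^2=\widehat{\rm se}^2$ and*
$$\sup_{\nu\in\mathcal B}\Big|F(g)-\sum_i\gamma_i\nu(X_i,D_i)\Big|\le\widehat{\rm bias}.$$

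*Proof.* The first claim is immediate. The function $F(g)-\hat r\sqrt{1+N(\nu)}$ is nonpositive on the convex set $\mathcal B$ and is zero at $\nu^*=(m^*,g^*)$. Its derivative at $\nu^*$ toward any $\nu\in\mathcal B$ is therefore nonpositive. That is,
$$F(g)-\sum_i\gamma_i\nu(X_i,D_i)\le F(g^*)-\sum_i\gamma_i\nu^*(X_i,D_i)=\frac{\hat r}{\sqrt{1+N^*}}.$$
Symmetry of $\mathcal B$ gives the absolute value. ∎

**Lemma 3.** *Let $\varsigma^2(x,a)\in[c,1/c]$ be nonrandom. Uniformly over $\mathcal P$ and over such $\varsigma$,*
$$\sup_{\nu\in\mathcal B}\left|\frac{1+\sum_{i\le n}(\nu/\varsigma)^2(X_i,D_i)}{1+n\,\mathbb E(\nu/\varsigma)^2}-1\right|=o_p(1).$$

*Proof.* Since $s>d/2$, we can choose $J$ with $\sqrt nJ^{-s}\to0$ and $J^d\log n/n\to0$. Divide $\mathcal X$ into $J^d$ cubes. For each cube and arm, take a basis of the polynomials of any fixed degree that is orthonormal for the norm $\{\mathbb E(\cdot/\varsigma)^2\}^{1/2}$. Its elements are bounded by $CJ^{d/2}$.

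By Bernstein's inequality, an entry of the empirical Gram matrix deviates from its mean by more than $t\le1$ with probability at most $2\exp(-c't^2n/J^d)$. A union bound shows that the ratio of empirical to population norms tends to 1 uniformly over piecewise polynomials. Each $\nu\in\mathcal B$ is within $CJ^{-s}=o(n^{-1/2})$ of a piecewise polynomial in the sup norm. The triangle inequality completes the proof. ∎

### A.2 Proofs for Section 3

**Proof of Theorem 1.** Put $\eta_n=\delta_n^{2-1/s}\log^2n$. Since $s>1+k/2$, we have $\eta_n=o(n^{-1/2}/\log n)$.

Suppose that $\|h\|_{\Lambda^s}\le R$ and $\|h-h_0\|_\infty\le C\delta_n\log n$. Then (6) gives $\|h-h_0\|_{C^1}\le C\delta_n^{1-1/s}\log n$. By Lemma 1 and (7), for all $\nu\in\mathcal B$,
$$|L_h(g)-L(g)|\le C\eta_n\langle\nu\rangle_n,\qquad|V(h)+L_h(h_0-h)-V(h_0)|\le C\eta_n.\tag{8}$$

*The pilot.* By Lemma 3 and (7), with probability tending to one, the maxima $\hat r$ in Step 1 are all at most $C\delta_{n_1}$. Lemma 2, sub-Gaussianity and a union bound then give $\max|\check h-h_0|\le C\delta_{n_1}\sqrt{\log n}$ on the grid. The function $h_0$ is feasible in the definition of $\tilde h$, and both functions are Lipschitz. Hence $\|\tilde h-h_0\|_\infty\le C\delta_n\log n$ with probability tending to one, and (8) applies to $\tilde h$.

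Each cube and arm used for $\tilde\sigma^2$ has probability at least $c'/\log^dn$. Within it, the variance of $Y$ is uniformly $\sigma^2(x,a)+o(1)$, and $Y$ has bounded fourth moments. Chebyshev's inequality and a union bound give $\|\tilde\sigma^2-\sigma^2\|_\infty=o_p(1)$.

*Part (a).* From here on, the notation of (3) refers to Step 2. Lemma 3 and (8) give
$$1+N(\nu)=(1+o_p(1))\langle\nu\rangle_n^2\ \text{ uniformly on }\mathcal B,\qquad\hat r=(1+o_p(1))r_n+O_p(\eta_n).\tag{9}$$
Apply Lemma 2 to $(m_0,h_0-\tilde h)\in\mathcal B$ and use (8). This yields
$$\hat V-V(h_0)=\sum_i\gamma_i\epsilon_i+B_n+O_p(\eta_n),\qquad|B_n|\le\widehat{\rm bias}.\tag{10}$$
Condition on the pilot sample and on all $(X_i,D_i)$. The sum has mean zero and variance $(1+o_p(1))\widehat{\rm se}^2$. Since $\widehat{\rm se}^2+\widehat{\rm bias}^2=\hat r^2$, the bounds on the error and the length follow.

For coverage, (3), (7) and (9) give $\max_i|\gamma_i|\le C\hat r\,n^{-s/(2s+d)}$ with probability tending to one. There are two cases.

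- If $\widehat{\rm se}>\hat r/\log^2n$, the Berry–Esseen theorem shows that the conditional law of $\sum\gamma_i\epsilon_i/\widehat{\rm se}$ is within $o_p(1)$ of $\mathcal N(0,1)$ in Kolmogorov distance.
- Otherwise, Chebyshev's inequality shows that $|\sum\gamma_i\epsilon_i|\le\hat r/\log n$ with conditional probability tending to one.

In both cases (10) gives the stated coverage.

*Part (b).* The bound $r_n\gtrsim n^{-1/2}$ follows from $\sigma_V>0$. The equivalence of $r_n(Q)$ and $r_n(P)$ then follows from (8).

For the upper bound, cover $\mathcal M$ by finitely many graphs over coordinate hyperplanes, on each of which $|\tau|\le C\,dx_{-i}$. Apply (6) with $j=1$ along each line in direction $i$ and integrate. This gives $|L(g)|\le C(b^{-1/2}\|g\|_2+b^s)$ on $\mathcal B$. Take $b=n^{-1/(2s+1)}$.

For the minimax bound, let $\nu_n$ attain (2) and put $\bar\nu_n=\nu_n/\langle\nu_n\rangle_n$. Let $Q_\theta$ have the design of $P$, regression pair $(m_0,h_0)+\theta\bar\nu_n$, and Gaussian errors with variance $\sigma^2$. The inequalities in Assumptions 1(c) and 2(b) are strict. By (7), there is thus $A>0$ such that $Q_\theta\in\mathcal U_n(P)$ for all $|\theta|\le A$ and large $n$. By Lemma 1,
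$$V(h_{Q_\theta})=V(h_0)+\theta r_n+o(r_n)\qquad\text{uniformly in }|\theta|\le A.$$

Given the design, $\{Q_\theta\}$ is a Gaussian location experiment. By Lemma 3 its information is at most $1+o_p(1)$. Fix $\lambda>1$. With probability tending to one, the outcomes can therefore be simulated from the design and one observation $Z\sim\mathcal N(\theta,\lambda^{-2})$.

Let $\varphi_\lambda$ be the $\mathcal N(0,\lambda^{-2})$ density. For any possibly randomized estimator $T(Z)$,
$$\frac1{2A}\int_{-A}^A\mathbb P_\theta(|T-\theta|\le t)\,d\theta\le\min\Big\{t\Big(\frac1A+\lambda\Big),\ 2\Phi(\lambda t)-1+\frac1{2A}\Big\}.\tag{11}$$
To see this, integrate first over $\theta$ at fixed $Z=z$. The inner integral is at most $2t\sup_{|\theta|\le A}\varphi_\lambda(z-\theta)$, which gives the first bound. It is also at most $2\Phi(\lambda t)-1$ for $|z|\le A$, and at most $\Phi(\lambda(A-|z|))$ for $|z|>A$, which gives the second. The first bound with small $t$ shows that $\mathcal R(t)\ge1/2$.

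*Part (c).* Let $\nu\in\mathcal B$ be any sequence with $L(g)/\langle\nu\rangle_n=(1+o(1))r_n$. Then
$$r_{2n}^2\ge(1+o(1))\,r_n^2\,\frac{1+n\|\nu\|_P^2}{1+2n\|\nu\|_P^2},$$
so the hypothesis forces $n\|\nu\|_P^2\to\infty$.

Under any sequence of laws in $\mathcal U_n(P)$, (8) and (9) show that this argument applies in probability to $\nu^*$. Hence $N^*\xrightarrow{p}\infty$, so $\widehat{\rm bias}/r_n\xrightarrow{p}0$ and $\widehat{\rm se}/r_n\xrightarrow{p}1$. Normality follows from (10) and the Berry–Esseen step. It implies $\mathcal R(t)\le2\Phi(-t)$.

The same argument gives $\langle\nu_n\rangle_n\to\infty$, so the Hölder norm of $\bar\nu_n$ tends to zero. Every $A$ is therefore admissible in part (b). In the second bound of (11), let $A\to\infty$ and $\lambda\downarrow1$. This gives $\mathcal R(t)\ge2\Phi(-t)$. ∎

**Proof of Theorem 2.** By Lemma 1, replacing $f_0$ with $\tilde f$ changes $L_{\tilde h}(g)$ by at most $C\sup_{\mathcal T}|\tilde f-f_0|\,\|g\|_\infty$. Note that $\delta_nn^{-k/(4s+2k)}=n^{-1/2}$. Hence (8)–(10) continue to hold, with $o_p(n^{-1/2})$ in place of $\eta_n$.

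The sample average minus $V(\tilde h)$ equals the centered average of $1\{h_0(X_i)\ge0\}v_0(X_i)$ plus a remainder. Given the pilot sample, the remainder has mean zero and variance $O(\|\tilde h-h_0\|_\infty/n)$ by Lemma 1, so it is $o_p(n^{-1/2})$.

The centered average is a function of the design. If $0<\sigma_V<\infty$, then $\sqrt n\sum\gamma_i\epsilon_i$ converges to $\mathcal N(0,\sigma_V^2)$ conditionally on the design. The two terms are therefore asymptotically independent. If $\sigma_V=\infty$, the centered average is $o_p(r_n)$ and the proof of Theorem 1 applies. ∎

### A.3 Two Geometric Lemmas

Let $B_\varepsilon=\{x\in\mathcal T:|h_0(x)|\le\varepsilon\}$. This is the band that CCG use for numerical differentiation. For a proper subset $S$ of the coordinates, define
$$\mathcal E_S(\varepsilon)=\int\Big(\frac1{2\varepsilon}\int1_{B_\varepsilon}\,dx_{-S}\Big)^2dx_S=\frac1{4\varepsilon^2}\int_{\{z:\,z_S=0\}}\mathrm{Leb}\big(B_\varepsilon\cap(B_\varepsilon-z)\big)\,dz_{-S}.\tag{12}$$
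By the coarea formula, $(2\varepsilon)^{-1}\int_{B_\varepsilon}gw$ is the average of $L_{h_0-t}(g)$ over $|t|\le\varepsilon$. For a $C^1$ function $g$ of $x_S$, Lemma 1 and the Cauchy–Schwarz inequality thus give
$$|L(g)|\le C\,\mathcal E_S(\varepsilon)^{1/2}\|g\|_2+C\varepsilon\|g\|_{C^1}.\tag{13}$$
In particular, if $\liminf_{\varepsilon\to0}\mathcal E_S(\varepsilon)<\infty$, then the $S$-marginal of $\tau$ has an $L^2$ density. Applying this with $w=1_{\mathcal T}$ shows that the same is true for $|\tau|$.

**Lemma 4.** *Suppose that at each point of $\mathcal M$, either $\partial_ih_0\ne0$ for some $i\notin S$, or the point is curved. Then $\mathcal E_S(\varepsilon)=O(\log(1/\varepsilon))$. If $|S|\le d-2$, or if the first alternative holds everywhere, then $\mathcal E_S(\varepsilon)=O(1)$.*

*Proof.* By compactness and Minkowski's inequality, we may replace $B_\varepsilon$ by $B=B_\varepsilon\cap U$. Here $U$ is the intersection of $\mathcal T$ with a small ball around some $x^*\in\mathcal M$. Under the first alternative, each line in direction $i$ meets $B$ in length $O(\varepsilon)$, so the inner average in (12) is bounded.

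Suppose instead that $x^*$ is curved. We claim that
$$\mathrm{Leb}\big(B\cap(B-z)\big)\le C\varepsilon^2\min\{1/\|z\|,\ 1/\varepsilon\}.\tag{14}$$
The bound $C\varepsilon$ is in Lemma 1. For the other bound, write $z=\|z\|\theta$. Let $A_\theta$ be the $2\times d$ matrix with rows $\nabla h_0(x^*)$ and $\nabla^2h_0(x^*)\theta$. Since $x^*$ is curved, $A_\theta$ has rank two whenever $\theta\perp\nabla h_0(x^*)$. By compactness there is $\iota>0$ such that, for every unit $\theta$, either $|\theta\cdot\nabla h_0(x^*)|\ge\iota$ or both singular values of $A_\theta$ are at least $\iota$.

On the convex set $U\cap(U-z)$ define
$$\Psi(x)=\Big(h_0(x),\ \frac{h_0(x+z)-h_0(x)}{\|z\|}\Big).$$
It maps $B\cap(B-z)$ into $[-\varepsilon,\varepsilon]\times[-2\varepsilon/\|z\|,\,2\varepsilon/\|z\|]$. If $U$ is small, then uniformly in $z$ the second component of $\Psi$ is within $\iota/2$ of $\theta\cdot\nabla h_0(x^*)$, and the derivative of $\Psi$ is within $\iota/2$ of $A_\theta$.

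In the first case, $B\cap(B-z)$ is empty unless $\|z\|\le4\varepsilon/\iota$, and (14) follows from the bound $C\varepsilon$. In the second case, $\|\Psi(x)-\Psi(x')\|\ge\iota\|x-x'\|/2$ on each plane parallel to the row space of $A_\theta$. Such a plane meets $B\cap(B-z)$ in area at most $C\varepsilon^2/\|z\|$, and Fubini's theorem gives (14).

It remains to integrate (14) over a bounded subset of $\mathbb R^{d-|S|}$. The function $1/\|z\|$ is integrable there when $d-|S|\ge2$. When $d-|S|=1$, the truncation at $1/\varepsilon$ gives the logarithm. ∎

**Lemma 5.** *Let $w\ge0$ and $|S|\le k$. Suppose that for all small $\eta$ there is a set $E_\eta\subset\mathbb R^{S}$ whose $2\eta^2$-neighborhood has volume at most $C\eta^2$ and for which $\tau\{x_S\in E_\eta\}\ge c'\eta$. Then $r_n^2\gtrsim\log n/n$.*

*Proof.* For $\eta=2^{-l}$, mollify the indicator of the $\eta^2$-neighborhood of $E_\eta$ at scale $\eta^2$. This gives a function $\phi_l(x_S)\in[0,1]$ that equals 1 on $E_\eta$ and satisfies
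$$\int\phi_l\le C4^{-l},\qquad\|\phi_l\|_{\Lambda^s}\le C4^{ls},\qquad L(\phi_l)\ge c'2^{-l}.$$
Let $g=\sum_l2^l\phi_l$, where $l$ runs from a large fixed integer to $\lfloor\log_2n/(4s+2)\rfloor$. Then $\|g\|_{\Lambda^s}\le C\sqrt n$ and $L(g)\ge c'\log n$. Also
$$\|g\|_2^2\le C\sum_{l,l'}2^{l+l'}4^{-\max(l,l')}\le C\log n.$$
Insert $\nu=(0,c'g/\sqrt n)$ in (2). ∎

### A.4 Proofs for Section 4

**Proof of Theorem 3.** (a) The sequence $nr_n^2=\sup_{\mathcal B}L(g)^2/(n^{-1}+\|\nu\|_P^2)$ increases to $\sup_{\mathcal B\setminus\{0\}}L(g)^2/\|\nu\|_P^2$. By homogeneity, the bounds on the Hölder norms may be dropped. Since $\Lambda^s$ is dense in $L^2$, (1) gives $\inf_m\|(m,g)\|_P^2=\int qg^2$. This proves the formula.

By (5), $L$ is $L^2$-bounded on $\mathcal A_k$ if and only if it is $L^2$-bounded on the functions of $x_S$ for each $|S|=k$. By the Riesz theorem, this is the stated condition on the marginals. The remaining claims follow from Theorem 1(c).

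(b) If more than $k$ partial derivatives are nonzero and $|S|=k$, one of them has its index outside $S$. Apply Lemma 4 and (13).

(c) Suppose that Assumption 2(b) fails for every $c>0$. Then some $x\in\mathcal T$ has $h_0(x)=0$ and $\ell_i(x)\partial_ih_0(x)=0$ for all $i$. Let $I$ be the set of coordinates with $\ell_i(x)>0$. We have $\beta_i=\partial_ih(x)$ for $i\in I$, and $\beta_0=h(x)-\beta'x$. On each of the finitely many faces of $\mathcal T$, including its interior, $(\beta_0,\beta)$ is thus a $C^1$ function of $(x_I,\beta_{-I})\in\mathbb R^d$. Such costs form a null set in $\mathbb R^{1+d}$.

Next fix $x$ and $z\ne0$, and restrict $\beta$ to a ball. If both $x$ and $x+z$ lie in $B_\varepsilon$, then $\beta'z$ lies in a given interval of length $4\varepsilon$. Given $\beta$, the intercept $\beta_0$ lies in an interval of length $2\varepsilon$. These costs have measure at most $C\varepsilon^2/\|z\|$.

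Since $d-k\ge2$, (12) and Tonelli's theorem give $\int\mathcal E_S(\varepsilon)\,d\beta_0\,d\beta\le C$ for $|S|=k$. By Fatou's lemma, $\liminf_l\mathcal E_S(1/l)<\infty$ for almost every cost. Now apply (13) and part (a). ∎

**Proof of Theorem 4(a) and (b).** For the upper bound in (b), combine (5), Lemma 4 and (13) with $\varepsilon=n^{-1/2}$. This gives
$$|L(g)|\le C\sqrt{\log n}\,\|g\|_2+Cn^{-1/2}\qquad\text{on }\mathcal B,$$
and hence $r_n^2\lesssim\log n/n$.

For the lower bounds, we first find a compact set $Z\subset\Sigma_j$ with two properties. It lies in the interior of $\mathcal T$ with $w>0$ on it, and its projection on some $d-2$ coordinates contains a ball. For $d=2$ the second property just means that $Z\ne\emptyset$.

In case (b), curvature makes $\nabla h_0$ and $\nabla\partial_jh_0$ linearly independent at the given point. Near that point $\Sigma_j$ is a $C^1$ manifold of dimension $d-2$, and a compact piece of it serves as $Z$.

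In case (a), let $\mathcal M_1$ be the component. Choose $i$ such that $\partial_ih_0\ne0$ somewhere on it, and choose any $j\ne i$. The projection of $\mathcal M_1$ on the other $d-2$ coordinates contains a ball. Over each point of this ball, maximize $x_i$ on the corresponding compact slice of $\mathcal M_1$. At the maximizer $\partial_jh_0=0$, since otherwise the implicit function theorem would allow $x_i$ to increase within the slice. Take $Z=\mathcal M_1\cap\Sigma_j$.

Now choose $\asymp\eta^{-(d-2)}$ points $x^p\in Z$ that are $2\eta$ apart. The open caps $\{x\in\mathcal M:\|x-x^p\|<\eta\}$ are disjoint, and each has $\tau$-mass at least $c'\eta^{d-1}$. On each cap, Taylor's theorem gives
$$|\nabla h_0(x^p)\cdot(x-x^p)|\le C\eta^2.$$
This restriction does not involve $x_j$, because $\partial_jh_0(x^p)=0$. The projection of the cap on $x_{-j}$ therefore lies in a slab of radius $\eta$ and thickness $C\eta^2$. The $2\eta^2$-neighborhood of this slab has volume at most $C\eta^{d}$. The union of the slabs satisfies the hypotheses of Lemma 5. ∎

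**Proof of Theorem 4(c).** Put $b=n^{-1/(2s+1)}$, so that $b^{s+1/2}=n^{-1/2}$.

*Step 1: the marginal densities.* Fix $j$ and write $x=(u,y)$ with $y=x_j$. The body is strictly convex. Above an interior point $u$ of its projection there are two points $(u,y_\pm(u))\in\mathcal M$, and $\partial_yh_0\ne0$ at both. Above $u\in\Gamma_j$ there is one point. It lies in $\Sigma_j$ and has $\partial_y^2h_0\ne0$, because the second fundamental form is definite.

Since $\Sigma_j$ is $\tau$-null, the marginal of $\tau$ on $u$ has density
$$\rho_j(u)=\sum_\pm\frac{w}{|\partial_yh_0|}\big(u,y_\pm(u)\big)$$
inside the projection, and zero outside.

Near $\Gamma_j$, the implicit function theorem gives a $C^1$ solution $y(u)$ of $\partial_yh_0=0$. The function $H(u)=h_0(u,y(u))$ has gradient $\nabla_uh_0(u,y(u))$, so it is $C^2$. Its zero set is $\Gamma_j$, and there $\|\nabla H\|=\|\nabla h_0\|>0$.

Let $t=t(u)$ be the distance to $\Gamma_j$. Taylor expansion in $y$ around $y(u)$ gives, uniformly as $t\to0$ from inside,
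$$(\partial_yh_0)^2(u,y_\pm)\sim2|\partial_y^2h_0|\,|H(u)|\sim2|\partial_y^2h_0|\,\|\nabla h_0\|\,t.$$
Also $\nabla y_\pm=-\nabla_uh_0/\partial_yh_0=O(t^{-1/2})$. Consequently,
$$t\rho_j^2=\frac{2w^2}{|\partial_j^2h_0|\,\|\nabla h_0\|}+o(1)\ \text{ inside},\qquad|\rho_j|\le Ct^{-1/2},\qquad\|\nabla\rho_j\|\le Ct^{-3/2}.\tag{15}$$

*Step 2: smoothing.* Let $K$ be a smooth even kernel supported in the unit ball of $\mathbb R^{d-1}$. Let it have integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. Write $K_b$ for its rescaling. Following the twicing device of Newey, Hsieh and Robins (2004), set
$$\rho_j^b=(2K_b-K_b*K_b)*\rho_j.$$
By (15), both $K_b*\rho_j$ and $\rho_j^b$ are bounded by $Cb^{-1/2}$, and both are within $Cb\,t^{-3/2}$ of $\rho_j$ on $\{t>4b\}$. Integrating these bounds, and differentiating the kernel for the last one, gives
$$\|\rho_j-K_b*\rho_j\|_1\le Cb^{1/2},\qquad\|\rho_j^b-\rho_j1\{t>4b\}\|_2\le C,\qquad\|\rho_j^b\|_{\Lambda^s}\le C\sqrt n.\tag{16}$$
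For a function $g_j$ of $x_{-j}$ with bounded Hölder norm, it follows that
$$\int(\rho_j-\rho_j^b)g_j=\int(\rho_j-K_b*\rho_j)(g_j-K_b*g_j)=O(n^{-1/2}).\tag{17}$$

Let $\phi$ be continuous. Use (15), (16) and tubular coordinates around $\Gamma_j$. The region $\{t\le4b\}$ contributes $O(1)$, and we find that
$$\frac{\int\phi\,(\rho_j^b)^2}{\log(1/b)}\ \text{ and }\ \frac{\int\phi\,\rho_j^b\rho_j}{\log(1/b)}\ \text{ both tend to }\ I_j(\phi):=\int_{\Gamma_j}\frac{2\phi\,w^2}{|\partial_j^2h_0|\,\|\nabla h_0\|}\,d\mathcal H^{d-2}.\tag{18}$$
Put $I=\sum_jI_j(1/q_j)=(2s+1)\sigma_*^2$.

*Step 3: different axes are asymptotically orthogonal.* For $i\ne j$, the function $E_i|\rho_j|$ is dominated by a $(d-2)$-dimensional marginal of $|\tau|$. That marginal is in $L^2$ by Lemma 4 and (13). For $d=2$ it is just the total mass. By Young's inequality, $\|E_i|\rho_j^b|\|_2\le C$. Hence
$$\int_{\mathcal X}|\rho_j^b|\,|\psi|\le C\|\psi\|_2\qquad\text{whenever }\psi\text{ does not depend on }x_i.\tag{19}$$

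*Step 4: upper bound.* Let $\psi^*=\sum_j\rho_j^b/q_j$. By (18) and (19),
$$\int q\,(\psi^*)^2=(I+o(1))\log(1/b).$$
For $\nu\in\mathcal B$, write $g=\sum_jg_j(x_{-j})$ as in (5). We have $\int q\,(\rho_j^b/q_j)\,g_j=\int\rho_j^bg_j$. By (17) and (19),
$$L(g)=\int q\,\psi^*g+O(\|g\|_2)+O(n^{-1/2}).$$
By (1), it follows that $|L(g)|\le a_n\|\nu\|_P+Cn^{-1/2}$ with $a_n^2=(I+o(1))\log(1/b)$. The Cauchy–Schwarz inequality gives $nr_n^2\le a_n^2+C^2$.

*Step 5: lower bound.* We may assume $I>0$. Fix a small $\iota>0$. Choose polynomials $\phi_j(x_{-j})$ and $\bar\vartheta(x)$ that are uniformly within $\iota$ of $1/q_j$ and $\vartheta$. Let $g=\sum_j\phi_j\rho_j^b$ and $\nu=(-\bar\vartheta g,\,g)$.

By (1), (18) and (19), both $L(g)$ and $\|\nu\|_P^2$ equal $(I+O(\iota)+o(1))\log(1/b)$. By (16), $c'\nu/\sqrt n\in\mathcal B$ for some $c'>0$ that depends on $\iota$ but not on $n$. Therefore
$$nr_n^2\ge\frac{L(g)^2}{c'^{-2}+\|\nu\|_P^2}=(I+O(\iota)+o(1))\log(1/b).$$
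Letting $\iota\to0$ proves (4). If $\sigma_*>0$, then $r_{2n}^2/r_n^2\to1/2$ and Theorem 1(c) applies. ∎

**Proof of Theorem 5.** Let $b=n^{-1/(2s+1)}$, so that $\delta_n=b^s$.

*Upper bounds.* If $\kappa=0$, use $|L(g)|\le C\|g\|_\infty$ and (7). Otherwise put $\kappa'=\min\{\kappa,3/4\}$. Fix $j$ and $x^*\in\mathcal M$, and restrict $\tau$ to a small neighborhood of $x^*$. We show that its $j$th marginal has density at most $C|x_j-x_j^*|^{\kappa'-1}$.

If $h_i'(x_i^*)\ne0$ for some $i\ne j$, this marginal has a bounded density. Otherwise $h_j'(x_j^*)\ne0$. Then $\tau$ is dominated by $C\,dx_{-j}$ on the graph
$$h_j(x_j)-h_j(x_j^*)=-\sum_{i\ne j}\{h_i(x_i)-h_i(x_i^*)\}.\tag{20}$$
Write $o_i=o_i(x_i^*)$. Under Lebesgue measure near $x_i^*$, the $i$th summand vanishes identically if $o_i=\infty$. If $o_i<\infty$, it has a compactly supported density bounded by $C|t|^{1/o_i-1}$.

Since $\sum_{i\ne j}1/o_i\ge\kappa'$, we may lower the positive exponents $1/o_i$ to positive numbers that sum to $\kappa'$. Now use the convolution identity
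$$|t|^{a-1}*|t|^{a'-1}=C|t|^{a+a'-1}\qquad(a,a'>0,\ a+a'<1).$$
It shows that the sum in (20) has density at most $C|t|^{\kappa'-1}$. The claim follows because $h_j$ is locally a diffeomorphism.

By compactness, each marginal of $\tau$ is bounded by a finite sum of such power functions. Split each integral at distance $b$ from its singularity and use (5). This gives
$$|L(g)|\le Cb^{\kappa'}\|g\|_\infty+C\Big(\int_b^1t^{2\kappa'-2}dt\Big)^{1/2}\|g\|_2.$$
Together with (7), this proves all three upper bounds.

*Lower bounds.* Since $L(1)>0$, we have $r_n\gtrsim n^{-1/2}$. Now let $\kappa\le1/2$, and let $x^*$ attain the minimum that defines $\kappa$. Exactly one index $j$ has $o_j=1$. Assumption 2(b) forces $\underline x_j<x_j^*<\bar x_j$.

By (20), for small $t$, each $x_{-j}$ in the projection of $\mathcal T$ with $|x_i-x_i^*|\le c't^{1/o_i}$ for all $i\ne j$ lifts to a point of $\mathcal M$ with $|x_j-x_j^*|\le t$. Hence
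$$\tau\{|x_j-x_j^*|\le t\}\ge c't^\kappa.$$
If $\kappa=1/2$, apply Lemma 5 with $E_\eta=[x_j^*-\eta^2,x_j^*+\eta^2]$. If $\kappa<1/2$, take $g=c'b^s\phi((x_j-x_j^*)/b)$, where $\phi\ge0$ is a smooth bump equal to 1 on $[-1,1]$. Then $(0,g)\in\mathcal B$, $n\|g\|_2^2\le C$ and $L(g)\ge c'b^{s+\kappa}$. ∎

**Proof of Theorem 6.** We use the following standard fact (Schumaker, 2007, Chapter 12). For $g\in\Lambda^s$ there is a tensor-product spline $g_J$ in the same variables with
$$\|g-g_J\|_\infty+J^{-1}\|\nabla(g-g_J)\|_\infty\le CJ^{-s}\|g\|_{\Lambda^s}.$$
Apply it to $m_0$ and to each component of $h_0$ in (5). This gives an approximation $(m_J,h_J)$ in the sieve.

The components (5) of a spline are splines. Equivalence of norms on each cell therefore gives, for $g\in\mathcal G_J\cap\mathcal A_k$,
$$\|g\|_\infty\le CJ^{k/2}\|g\|_2,\qquad\|\nabla g\|_\infty\le CJ\|g\|_\infty.$$
By the proof of Lemma 3, empirical and population norms are equivalent on the sieve with probability tending to one.

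Let $F$ be a linear functional on $\mathcal G_J\cap\mathcal A_k$ with $L^2$ operator norm $\|F\|$. Its empirical Riesz representer gives design-dependent weights with $F(\hat h)=\sum_i\gamma_iY_i$ and $\sum_i\gamma_i^2\le C\|F\|^2/n$. Since $J^{-s}=o(n^{-1/2})$,
$$F(\hat h-h_J)=\sum_i\gamma_i\epsilon_i+o(\|F\|/\sqrt n).\tag{21}$$
Apply (21) to point evaluations on a fixed interpolation grid in each cell. A union bound gives
$$\|\hat h-h_0\|_\infty+J^{-1}\|\hat h-h_0\|_{C^1}=O_p\big(J^{k/2}\sqrt{\log n/n}\big).$$
The remainder in Lemma 1 is thus $O_p(J^{k+1}\log n/n)=o_p(n^{-1/2})$. Also $L(h_J-h_0)=o(n^{-1/2})$.

Finally, apply (21) with $F=L$. If $\sigma_V<\infty$, then $\|L\|\le C$ by Theorem 3(a). In the second case, (5), Lemma 4 and (13) with $\varepsilon=1/n$ give $\|L\|\le C\sqrt{\log n}$. ∎
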